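\documentclass[12pt]{article}

\usepackage{amsmath,amsthm}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\Large\textbf{On Undecidable Relations between Dependence Coefficients of
Multivariate Extreme Value Copulas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lebedev found sharp bounds on the Kendall and Spearman coefficients of a bivariate
extreme value copula with a known upper tail dependence coefficient. We ask how far they
can be improved when the pair is part of a larger extreme value vector. If only a
rational tail dependence matrix is known, the sharp bounds are computable. If the exact
Kendall coefficients of 28 other pairs are known as well, then in a suitable large
dimension no algorithm can tell whether the sharp upper bound equals Lebedev's upper
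bound or lies within $\varepsilon$ of his lower bound. We also show that the set of
Kendall matrices of extreme value copulas is not semialgebraic in dimension 14 or more,
and that membership in it is undecidable in every sufficiently large fixed dimension.
The same results hold for Spearman's coefficient.
\end{abstract}

\section{Introduction}

The dependence structure of a random vector is seldom known in full. Usually one has a
list of coefficients and wants to know what they imply about the others. We study this
question for \emph{extreme value copulas}, that is, copulas satisfying
$C(u_1^s,\dots,u_d^s)=C^s(u_1,\dots,u_d)$ for all $s>0$. For background we refer to
\cite{Nel,GS}.

By de Haan's representation \cite{Haan}, these are exactly the copulas of the form
$$
C(e^{-t_1},\dots,e^{-t_d})=\exp\Bigl\{-\int_\Omega\max_i t_if_i\,d\mu\Bigr\},
$$
where $f_1,\dots,f_d$ are probability densities on a $\sigma$-finite measure space
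$(\Omega,\mu)$. If the densities are indicators, $C$ is a \emph{Marshall--Olkin
copula}. If $\Omega$ is finite, we call $C$ \emph{piecewise linear}.

The pair of components $i,j$ has the dependence function
$A(t)=\int\max\{(1-t)f_i,tf_j\}\,d\mu$. We use three coefficients of this pair.

1. \emph{Spearman's coefficient} is $\rho_{ij}=12\int_0^1(1+A(t))^{-2}\,dt-3$.

2. \emph{Kendall's coefficient} is $\tau_{ij}=\int_0^1t(1-t)A(t)^{-1}\,dA'(t)$.

3. The \emph{upper tail dependence coefficient} is
$\lambda_{ij}=2(1-A(1/2))=\int\min\{f_i,f_j\}\,d\mu$.

Throughout, $\kappa$ stands for either $\tau$ or $\rho$, the choice being fixed, and
$\Lambda=(\lambda_{ij})$. Lebedev \cite{Leb} proved that
$\kappa_-(\lambda)\le\kappa\le\kappa_+(\lambda)$ for every pair, where
\begin{equation}\label{leb}
\tau_-=\frac{\lambda}{2-\lambda},\quad \tau_+=\lambda,\qquad
\rho_-=\frac{3\lambda}{4-\lambda},\quad
\rho_+=1-16\Bigl(\frac{1-\lambda}{4-\lambda}\Bigr)^2.
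\end{equation}
The lower bounds are attained on the symmetric Marshall--Olkin copula, and the upper
ones on the piecewise linear copula $\min\{u,v,(uv)^{1-\lambda/2}\}$. The inequality
$\tau\le\lambda$ is also contained in \cite{DRS}, where $\tau$ is identified with the
probability that two extremes are caused by the same event. The sharp inequality
$\rho\ge3\tau/(2+\tau)$ was obtained in \cite{MT}.

In higher dimensions one asks which matrices of coefficients can occur. The tail
dependence matrices form a polytope \cite{FSS}, each of them belongs to a
Marshall--Olkin copula \cite{SS}, and recognizing them is NP-complete \cite{JNS}. The
Kendall matrices of arbitrary copulas form the cut polytope \cite{MNS}. The Spearman
matrices of arbitrary copulas exhaust the correlation matrices exactly when $d\le9$
\cite{WZ}. We know of no description of the set $\mathcal K_d$ of matrices
$(\kappa_{ij})$ of $d$-variate extreme value copulas.

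Below we first check that Lebedev's result extends, in computable form, to a known
rational matrix $\Lambda$ (Theorem~1). We then show that $\mathcal K_d$ has no
description by finitely many polynomial inequalities for $d\ge14$ (Theorem~2). The main
result is Theorem~3. In a suitable dimension, every algorithm that derives a valid upper
bound on $\kappa_{12}$ from $\Lambda$ and 28 other coefficients $\kappa_{ij}$ must
sometimes return nothing better than $\kappa_+$ when the true bound is almost
$\kappa_-$. Finally, for large fixed $d$, membership of rational matrices in
$\mathcal K_d$ is undecidable (Theorem~4). Undecidability in a fixed dimension is known
for quantum correlations \cite{FMS}, by different methods.

\section{Main Results and Discussion}

We call the densities $f_i$ \emph{variables} and write $\kappa(f,g)$ and
$\lambda(f,g)$. Relations between functions hold almost everywhere. A probability vector
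is regarded as a density on a finite set.

For integrable $f,g\ge0$, let $\nu_{f,g}$ be the image of $f\,d\mu$, restricted to
$\{fg>0\}$, under the map $g/f$. This is a measure on $(0,\infty)$, and the
contributions of disjoint parts of $\Omega$ to it add up. Let $M(\nu)=\int r\,\nu(dr)$,
and let $D_m\nu$ be the image of $\nu$ under $r\mapsto mr$. Then
$$
\nu_{af,bg}=T_{a,b}\,\nu_{f,g},\qquad T_{a,b}:=aD_{b/a}.
$$
A finite measure $\nu$ with $M(\nu)<\infty$ arises from a pair with any prescribed
integrals $\int f\ge\nu(0,\infty)$ and $\int g\ge M(\nu)$. Indeed, take $f=1$ and
$g(r)=r$ on $((0,\infty),\nu)$, and put the remaining masses on two separate points.
Thus pairs of densities correspond to measures with mass and first moment at most 1,
which we call \emph{admissible}.

For a pair of densities put
$$
L_\nu(w)=\int\max\{wf,g\}\,d\mu=1+w-\int\min\{w,r\}\,\nu(dr).
$$
Then $L_\nu''=\nu$, and the substitution $t=1/(1+w)$ gives
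\begin{equation}\label{form}
\tau(\nu)=\int\frac{r\,\nu(dr)}{L_\nu(r)},\qquad
\rho(\nu)=12\int_0^\infty\frac{dw}{(1+w+L_\nu(w))^2}-3.
\end{equation}
Both coefficients are monotone and continuous in the copula \cite[Section~5.1]{Nel}. The
dependence functions form a compact set, so $\kappa(\nu)$ is uniformly continuous in
total variation. If $\nu$ consists of finitely many atoms, then $\kappa(\nu)$ is a
rational function over $\mathbb Q$ of their masses and ordered positions, with positive
denominators. For $\rho$ this follows from $\int_p^qB^{-2}\,dw=(q-p)/(B(p)B(q))$, valid
for affine $B>0$.

\begin{theorem}
Let a rational matrix\/ $\Lambda$ be the tail dependence matrix of an extreme value
copula. Over all such copulas, the minimum of\/ $\kappa_{12}$ is\/
$\kappa_-(\lambda_{12})$ and is attained on a Marshall--Olkin copula. The maximum is
attained on a piecewise linear copula, and it is an algebraic number computable from\/
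$\Lambda$.
\end{theorem}

\begin{proof}
Replace each $f_i$ by the indicator of $\{(\omega,t):0<t<f_i(\omega)\}$. This preserves
$\Lambda$ and makes every pair a symmetric Marshall--Olkin pair. (The result is the
model of \cite{SS}.) Together with \eqref{leb}, this proves the first claim.

Next, partition $\Omega$ into $d!$ sets according to the ordering of $f_1,\dots,f_d$,
and replace each $f_i$ by the vector of its masses on these sets. This preserves
$\Lambda$ and does not increase $L$, so it does not decrease $\kappa_{12}$. The arrays
of masses with the required orderings and the given $\Lambda$ form a rational polytope.
On it $\kappa_{12}$ is continuous and semialgebraic over $\mathbb Q$, so Tarski's
decision procedure computes its maximum.
\end{proof}

Known values of $\kappa$ carry a different kind of information, as the next two lemmas
show. The strict monotonicity in Lemma~1 is known, see \cite[Lemma~5.1]{MT}.

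\begin{lemma}
Let\/ $\nu_0\ne\nu_1$ be admissible. Then
$$
\kappa\Bigl(\frac{\nu_0+\nu_1}2\Bigr)<\frac{\kappa(\nu_0)+\kappa(\nu_1)}2.
$$
If also\/ $L_{\nu_1}\le L_{\nu_0}$, then\/ $\kappa(\nu_1)>\kappa(\nu_0)$.
\end{lemma}

\begin{proof}
For $\rho$ the first claim is clear from \eqref{form}. For $\tau$ put
$\varphi(t)=\ln L_\nu(e^t)$. This function is convex, since $L_\nu(e^t)$ is an integral
of log-convex functions, and $\max\{0,t\}\le\varphi(t)\le\ln(1+e^t)$. So $\varphi'$
increases from 0 to 1. With $w=e^t$ we have
$d\varphi'=\varphi'(1-\varphi')\,dt+w\,\nu(dw)/L_\nu(w)$, whence
$$
1-\tau=I(\varphi):=\int_{-\infty}^\infty\varphi'(1-\varphi')\,dt.
$$
Let $\varphi_0,\varphi_1,\varphi$ correspond to $\nu_0$, $\nu_1$ and their mean, and put
$\psi=(\varphi_0+\varphi_1)/2$. The difference $\varphi-\psi$ is nonnegative and
vanishes at $\pm\infty$. Therefore
\begin{gather*}
I(\varphi)-I(\psi)=\int(\varphi-\psi)'(1-\varphi'-\psi')\,dt
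=\int(\varphi-\psi)\,d(\varphi'+\psi')\ge0,\\
I(\psi)-\frac{I(\varphi_0)+I(\varphi_1)}2=\frac14\int(\varphi_0'-\varphi_1')^2\,dt>0.
\end{gather*}
This proves the first claim. If $L_{\nu_1}\le L_{\nu_0}$ and
$\kappa(\nu_1)=\kappa(\nu_0)$, then by monotonicity the mean has the same coefficient,
contrary to the first claim.
\end{proof}

In particular, $\kappa(f,g)=0$ if and only if $fg=0$. By \eqref{form}, the coefficient
of the vectors $(1,0)$ and $(c,1-c)$ is $\kappa_0(c)$, where $\tau_0(c)=c$ and
$\rho_0(c)=3c/(2+c)$.

\begin{lemma}
\textup{(a)} Let\/ $a,b$ be the vectors of masses of densities\/ $f,g$ on the sets of a
finite partition of\/ $\Omega$. Then\/ $\kappa(f,g)\le\kappa(a,b)$. Equality holds if
and only if\/ $f$ and\/ $g$ are proportional on each set where both have positive mass.

\textup{(b)} Let\/ $e_1,\dots,e_m$ be densities with disjoint supports, and let\/
$c_k\ge0$, $\sum c_k=1$. A density\/ $g$ equals\/ $\sum c_ke_k$ if and only if\/
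$\kappa(e_k,g)=\kappa_0(c_k)$ for all\/ $k$.
\end{lemma}

\begin{proof}
(a) On the $k$th set, $\int\max\{wf,g\}\,d\mu\ge\max\{wa_k,b_k\}$. By Lemma~1, the
coefficients are equal exactly when this is an equality for all $k$ and $w$. Taking
$w=b_k/a_k$ then gives $wf=g$ on the $k$th set. The converse is clear.

(b) Necessity follows from (a). Conversely, let $b_k$ be the mass of $g$ on the support
of $e_k$. By (a), $\kappa_0(c_k)\le\kappa_0(b_k)$, so $c_k\le b_k$. Since $\sum b_k\le1$,
all these are equalities, and the equality case of (a) applies.
\end{proof}

Thus the coefficients can force a variable to be a given linear combination of disjointly
supported ones. They can also force the measures of two pairs to be equal: it suffices
that a third pair has the mean measure and that the three coefficients agree.

\begin{theorem}
For\/ $d\ge14$ the set\/ $\mathcal K_d$ is not semialgebraic, and it contains a matrix
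that belongs to no piecewise linear copula.
\end{theorem}

\begin{proof}
It suffices to take $d=14$. Fix $z\in[0,1)$. Consider variables $x,y,x',y',e,e'$ such
that $x+y$, $x'+y'$, $e$ and $e'$ have disjoint supports. Add the variables
\begin{align*}
g&=\frac{2(1-z)x+ze}{2-z},& h&=\frac{4(1-z^2)y+3z^2e}{4-z^2},\\
g'&=\frac{(1-z)x'+e'}{2-z},& h'&=\frac{(1-z^2)y'+3e'}{4-z^2},
\end{align*}
and the four means $(x+x')/2$, $(y+y')/2$, $(g+g')/2$, $(h+h')/2$. Require that
$\nu_{x,y}=\nu_{x',y'}$ and $\nu_{g,h}=\nu_{g',h'}$. By Lemmas~1 and~2, all these
conditions together are equivalent to polynomial equations in $z$ and the entries
$\kappa_{ij}$.

Let $\xi$ be the measure of the pair $((1-z)x,(1-z^2)y/3)$. Multiply $g,g'$ by $2-z$ and
$h,h'$ by $(4-z^2)/3$. The last requirement becomes
\begin{equation}\label{tele}
2D_2\xi+z\delta_z=\xi+\delta_1.
\end{equation}
For $z=2^{-n}$ it is solved by $\xi=\sum_{k=1}^n2^{-k}\delta_{2^{-k}}$. This measure has
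mass $1-z$ and first moment $(1-z^2)/3$, so suitable $x,y$ exist. For any other
$z\in(0,1)$, equation \eqref{tele} gives $\xi\{2^kz\}\ge2^kz$ for all $k\ge0$, which is
impossible. Hence the feasible $z\in(0,1)$ form an infinite discrete set. By the
Tarski--Seidenberg theorem, $\mathcal K_{14}$ is not semialgebraic.

For $z=0$ the term $z\delta_z$ is absent, and the infinite sum solves \eqref{tele}. Every
solution then has an atom at each $2^{-k}$, $k\ge1$, so $\Omega$ cannot be finite.
\end{proof}

The same proof shows that $\mathcal K_d$, $d\ge14$, is not definable in any o-minimal
expansion of the real field.

Equation \eqref{tele} counts to $n$. Several relations of this kind can perform any
computation. By a \emph{system} we mean a finite list of inequalities between measures
on $(0,\infty)$ of the following form. Each side is a sum of terms $D_mu$, with $u$ an
unknown and $m>0$ rational, plus a \emph{source}. A source is a given finite sum of
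atoms with rational positions and masses. Terms may be repeated. Solutions are
nonnegative measures with finite mass and first moment. If all the multipliers $m$ lie
in a multiplicative group $\Gamma$ of rationals, the inequalities may be restricted to
$\Gamma$ or to its complement.

A two-counter machine has finitely many states and two counters $a,b\ge0$. In each state
it does one of three things: it halts; it increases a counter and passes to a state $q'$;
or it tests a counter, passing to $q'$ if the counter is zero and otherwise decreasing it
and passing to $q''$. By Minsky's theorem \cite[Chapter~14]{Min}, we can fix a machine
for which the set
$$
H=\{n\ge0:\text{ the machine halts when started in state 1 with }(a,b)=(n,0)\}
$$
is undecidable. Put $\zeta=\sum_{a,b\ge0}2^{-a-b}\delta_{2^{-a}3^{-b}}$, and note that
$M(\zeta)=8/5$. In the next lemma a zero test is replaced by two simultaneous
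requirements, a device familiar from \cite{LMSS}.

\begin{lemma}
There are systems\/ $\Sigma_n$, $n\ge0$, with a distinguished unknown\/ $S$, which depend
on\/ $n$ only through one source\/ $2^{-n}\delta_{2^{-n}}$ and have an unknown on every
right-hand side, such that\textup:

\textup{(a)} if\/ $n\in H$, then every solution has\/ $S\{1\}=0$\textup;

\textup{(b)} for every\/ $n$ there is a solution with\/ $S=0$, and for\/ $n\notin H$
there is one with\/ $S=\delta_1$. In these solutions all unknowns are bounded by\/
$\zeta$.
\end{lemma}

\begin{proof}
The unknowns are $Z_2,Z_3,Z,W,S$ and one measure $U_q$ for each state $q$. We impose
\begin{gather}
2Z_2\le2\delta_1+D_{1/2}Z_2,\quad 2Z_3\le2\delta_1+D_{1/3}Z_3,\quad
2Z\le2Z_3+D_{1/2}Z,\label{aux}\\
2S+D_{1/2}W\le2W,\qquad W+2^{-n}\delta_{2^{-n}}\le2U_1+Z_2,\label{start}
\end{gather}
together with the inequalities in the following table.
$$
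\begin{tabular}{|l|l|}
\hline action in state $q$ & inequalities\\ \hline
halt & $2U_q\le U_q$\\
increase $a$ & $U_q\le2D_2U_{q'}$\\
increase $b$ & $U_q\le2D_3U_{q'}$\\
test $a$ & $U_q\le2U_{q'}+D_{1/2}Z$,\quad $U_q\le2D_{1/2}U_{q''}+Z_3$\\
test $b$ & $U_q\le2U_{q'}+D_{1/3}Z$,\quad $U_q\le2D_{1/3}U_{q''}+Z_2$\\ \hline
\end{tabular}
$$
Since the masses are finite, iteration of \eqref{aux} gives
\begin{equation}\label{maj}
Z_2\le\sum_{a\ge0}2^{-a}\delta_{2^{-a}},\qquad
Z_3\le\sum_{b\ge0}2^{-b}\delta_{3^{-b}},\qquad Z\le\zeta.
\end{equation}
Let $(q_t,a_t,b_t)$ be the run of the machine on the input $n$, and put
$r_t=2^{-a_t}3^{-b_t}$.

(a) Suppose that $S\{1\}>0$. By \eqref{start} and \eqref{maj} we get $W\{2^{-n}\}>0$,
and then $U_1\{2^{-n}\}>0$. The table now gives $U_{q_t}\{r_t\}>0$ by induction on $t$.
For example, consider a test of $a$. If $a_t=0$, then $D_{1/2}Z$ has no atom at $r_t$ and
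we use the first inequality. If $a_t>0$, then $Z_3$ has none and we use the second.
Since $U_q=0$ for halting states, $n\notin H$.

(b) Take equalities in \eqref{maj}. Setting the other unknowns to zero gives the first
solution. For $n\notin H$ take instead
$$
S=\delta_1,\qquad W=Z_2,\qquad U_q=\sum_{t:\,q_t=q}2^{-n-t-1}\delta_{r_t}.
$$
Since $a_t+b_t\le n+t$, we have $U_q\le\zeta$. In the table, the atom of $U_q$ at $r_t$
is covered by the next step of the run. The exception is the unused branch of a test,
where it is covered by the term with $Z$, $Z_2$ or $Z_3$.
\end{proof}

Any system can be put in \emph{separated form} as follows. Replace the successive
occurrences of each unknown $u$ by new unknowns $u^1,u^3,u^5,\dots$, and add the
inequalities $u^1\le u^2\le\dots\le u^{2l}\le u^1$, with $l\ge2$ large enough. The new
system is equivalent to the old one. Any two of its inequalities share at most one
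unknown. Moreover, they fall into three groups, within each of which no unknown occurs
twice: the original inequalities, and the added ones $u^i\le u^{i+1}$ with $i$ odd and
with $i$ even.

In the constructions below, $\Omega$ is a disjoint union of \emph{blocks}. To \emph{pad}
a function with integral less than 1 means to complete it to a density by adding a
multiple of a new density on a new block. This new density is also included among the
variables.

\begin{theorem}
Let\/ $\lambda\in(0,1)$ be rational and let\/ $\varepsilon>0$. There exist a dimension\/
$d$, a set\/ $E$ of\/ $28$ pairs of indices not containing\/ $\{1,2\}$, and a computable
sequence of rational data\/ $\bigl(\Lambda^{(n)},(\kappa^{(n)}_{ij})_{ij\in E}\bigr)$
with\/ $\lambda^{(n)}_{12}=\lambda$, such that\textup:

\textup{(a)} for every\/ $n$, some\/ $d$-variate extreme value copula has these
data\textup;

\textup{(b)} if\/ $n\notin H$, then one such copula has\/
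$\kappa_{12}=\kappa_+(\lambda)$\textup;

\textup{(c)} if\/ $n\in H$, then all such copulas have\/
$\kappa_{12}<\kappa_-(\lambda)+\varepsilon$.
\end{theorem}

\begin{proof}
Let $\nu_1$ be the measure of the vectors $(1-\lambda/2,\lambda/2)$ and
$(\lambda/2,1-\lambda/2)$. They give Lebedev's upper copula, so
$\kappa(\nu_1)=\kappa_+(\lambda)$. Let $\nu_0$ be the measure of the vectors
$$
(1-\lambda+\eta,\ \lambda-2\eta,\ \eta),\qquad(\eta,\ \lambda-2\eta,\ 1-\lambda+\eta),
$$
with a rational $\eta\in(0,\lambda/2)$ so small that
$\kappa(\nu_0)<\kappa_-(\lambda)+\varepsilon$. Every mixture
$\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ has mass 1, first moment 1, and tail dependence
coefficient $\lambda$. Sharing the middle coordinate equally between the outer ones turns
$\nu_0$ into $\nu_1$, so $L_{\nu_1}\le L_{\nu_0}$. By Lemma~1 we can fix a rational
$\kappa_*$ with
\begin{equation}\label{star}
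\kappa(\nu_0/2)<\kappa_*<\kappa(\nu_1/2).
\end{equation}

Let $r_1,r_2$ be the positions of the atoms of $\nu_1$. Add to $\Sigma_n$ an unknown $V$
and the inequalities
$$
S\le\delta_1,\qquad V\le\nu_0+\nu_1,\qquad V\le\nu_0+D_{r_1}S+D_{r_2}S.
$$
By Lemma~3, the system has the following property:
\begin{equation}\label{prop}
\text{if $n\in H$, then $V\le\nu_0$ in every solution.}
\end{equation}
By the \emph{intended solution} we mean that of Lemma~3(b), with $S=0$, $V=\nu_0$ for
$n\in H$ and with $S=\delta_1$, $V=\nu_1$ for $n\notin H$. We shall build a copula from
it in such a way that its data can be computed without knowing which case holds. All
constants below are independent of $n$.

\smallskip
\emph{Step 1: fixing the first moments.} Let $\Gamma$ be the group generated by 2, 3 and
the positions of the atoms of $\nu_0,\nu_1$. Choose primes $p\ne p'$ that do not occur in
the factorizations of these generators. In the intended solution, add to each unknown
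except $V$ the multiple of $\delta_{1/p}$ that makes its first moment equal to 2. The
added mass is at most $2p$. To keep the inequalities true, for each left-hand term $D_mu$
with $u\ne V$ add $2p\,\delta_{m/p}$ to the right-hand source. The new atoms lie outside
$\Gamma$, and the inequality $V\le\nu_0+\nu_1$ is unchanged. Restriction to $\Gamma$
shows that \eqref{prop} still holds.

\smallskip
\emph{Step 2: five equations.} Pass to the separated form, keeping the name $V$ for one
of its copies. In each of the three groups apply $D_{(p')^i}$ to the $i$th inequality,
and replace the group by the sum of the results. Let $U$ be the sum of all the unknowns.
Introduce three more unknowns and two more inequalities,
\begin{equation}\label{supp}
U+G'+G''\le G,\qquad G\le\sigma+D_{1/2}G'+D_{1/3}G'',
\end{equation}
where $\sigma$ is a large integer multiple of $\delta_1+\delta_{1/p}+\nu_0+\nu_1$.

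Let $\Gamma'$ be generated by $\Gamma$ and $p$. On the complement of $\Gamma'$,
\eqref{supp} gives $M(G)\le M(G)/2$. So in every solution all the unknowns are
concentrated on $\Gamma'$. The cosets $(p')^i\Gamma'$ are disjoint, hence each summed
inequality implies its summands, and \eqref{prop} is preserved.

To extend the intended solution, write $U=U^0+U^1$, where $U^0$ is at most a constant
times $\zeta$ and $U^1$ is at most a constant times $\delta_{1/p}+\nu_0+\nu_1$. Join 1 to
each atom $2^{-a}3^{-b}$ of $U^0$ by $a$ divisions by 2 and $b$ divisions by 3. Put the
mass of this atom into $G'$ at the starting point of each division by 2, and into $G''$
at the starting point of each division by 3. Then
$$
U^0+G'+G''=U^0(0,\infty)\,\delta_1+D_{1/2}G'+D_{1/3}G''.
$$
The masses are bounded, since $\sum(a+b)2^{-a-b}<\infty$. Add bounded multiples of
$\delta_1$ to $G'$ and $G''$ so that their first moments equal a fixed integer, and put
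$G=U+G'+G''$. Then \eqref{supp} holds for large enough $\sigma$.

Now add a slack unknown to each of the five left-hand sides. Write each source atom
$c\delta_r$ as $D_ru_k$ with $u_k=c\delta_1$, and call such $k$ a \emph{source index}. We
obtain five equations
\begin{equation}\label{five}
\sum_{k\in I_j}D_{m_{jk}}u_k=\sum_{k\in I_j'}D_{m_{jk}}u_k,\qquad
I_j\cap I_j'=\varnothing,\quad 1\le j\le5.
\end{equation}
In the intended solution every $M(u_k)$ is a rational number computable from $n$; for the
slacks this follows by subtraction. The masses, the supports and the multipliers are
bounded above by a constant integer $N$.

\smallskip
\emph{Step 3: the copula.} For each $k$ take a block carrying a pair $x_k,y_k$ with
measure $u_k$, such that $\int y_k=M(u_k)$ and $y_k\le Nx_k$. For $V$ take $\int x_k=1$;
on this block $y_k/x_k$ is also bounded below by a positive constant. For source indices
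take $x_k=y_k$. For the other indices take $\int x_k=N$. Take five more blocks carrying
densities $\hat x_j,\hat y_j$ with measures $\nu_{\theta_j}$, to be chosen below.

The variables $f_1,f_2$ are the pair on the block of $V$. Each block has a variable
called its \emph{marker}. This is $x_k/\int x_k$, or $(\hat x_j+\hat y_j)/2$, or, on a
padding block, the new density. In particular, $f_1$ is a marker. The remaining variables
are obtained by padding each of the following functions:
\begin{gather*}
X=\alpha\sum_kx_k,\qquad X'=\frac X2,\qquad
Y=\alpha\sum_{k\text{ source}}y_k+\beta\sum_{k\text{ other}}y_k,\\
Y_j=\beta\sum_{k\in I_j\cup I_j'}m_{jk}y_k,\qquad Y_j'=\frac{Y_j}2,\\
g_j=\frac{\hat x_j}2+\alpha\sum_{k\in I_j}x_k,\qquad
h_j=\frac{\hat y_j}2+\beta\sum_{k\in I_j}m_{jk}y_k,
\end{gather*}
the functions $g_j',h_j'$ defined in the same way with $I_j'$, and the means
$g_j''=(g_j+g_j')/2$, $h_j''=(h_j+h_j')/2$.

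Choose a small rational $\alpha>0$, and then a much smaller rational $\beta>0$. On each
block, every variable other than $f_2$ is then at most the marker, and any two variables
are pointwise ordered, with two exceptions. These are $f_1,f_2$, whose minimum has
integral $\lambda$, and $\hat x_j/2,\hat y_j/2$, whose minimum has integral $\lambda/2$.
In all other cases a block contributes to $\lambda(f,g)$ the smaller of the masses of $f$
and $g$ on it. All these masses are rational and computable from $n$. This defines
$\Lambda^{(n)}$, which does not depend on the $\theta_j$.

The set $E$ contains, first, the 13 pairs
\begin{equation}\label{pairs}
(X,X'),\quad(X,f_1),\quad(Y,f_2),\quad(Y,Y_j),\quad(Y,Y_j').
\end{equation}
By Lemma~2(a), their coefficients equal those of their mass vectors, so they are rational
and computable from $n$. Second, $E$ contains the 15 pairs $(g_j,h_j)$, $(g_j',h_j')$,
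$(g_j'',h_j'')$. For fixed $j$ all three have the measure
$\nu_{\theta_j}/2+T_{\alpha,\beta}R_j$, where $R_j$ is either side of \eqref{five}. The
second term has mass $O(\alpha)$. By \eqref{star} and uniform continuity, for small
$\alpha$ we can choose $\theta_j$ so that the three coefficients equal $\kappa_*$. This
completes the data. Since $\nu_{f_1,f_2}=V$, we have proved (a) and (b).

\smallskip
\emph{Step 4: other copulas with the same data.} Consider any densities with these data,
and give them the same names. The markers have disjoint supports, since their mutual tail
dependence coefficients vanish. Take these supports as blocks, enlarging the block of $V$
to the complement of the others. Every variable has the same mass on each block as in
Step~3. For $f_2$ this holds because it vanishes on the other blocks. For any other
variable the mass is at least its tail dependence coefficient with the marker, and these
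coefficients sum to 1.

Lemma~2(a) now shows that each pair \eqref{pairs} is proportional on the same blocks, and
with the same factors, as in Step~3. Next, suppose that two variables were ordered on
every block in Step~3. Their tail dependence coefficient is then the sum of the minima of
their masses, so they coincide on every block where their masses are equal. This gives:
\begin{itemize}
\item $X=Y$ on the source blocks;
\item $(g_j,h_j)=(X,Y_j)$ on the blocks of $I_j$, and $(g_j',h_j')=(X,Y_j)$ on those of
$I_j'$;
\item $(g_j'',h_j'')=(X',Y_j')$ on the blocks of $I_j\cup I_j'$;
\item $(g_j,h_j)=(g_j',h_j')=(g_j'',h_j'')$ on the block of $\hat x_j,\hat y_j$.
\end{itemize}

Let $\tilde u_k$ be the measure of $(X/\alpha,Y/\beta)$ on the $k$th block. For a source
index use $(X/\alpha,Y/\alpha)$ instead, which gives $\tilde u_k=u_k$. The measures of
$(g_j,h_j)$ and $(g_j',h_j')$ consist of a common term plus $T_{\alpha,\beta}$ applied,
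respectively, to the left and the right side of \eqref{five} at $\tilde u$. The measure
of $(g_j'',h_j'')$ is their mean. The three coefficients agree, so by Lemma~1 the
measures $\tilde u_k$ solve \eqref{five}. If $n\in H$, then \eqref{prop} gives
$\nu_{f_1,f_2}\le\nu_0$, and hence $\kappa_{12}\le\kappa(\nu_0)$. This proves (c).
\end{proof}

Let us compare this with \eqref{leb}. Suppose that an algorithm accepts all consistent
data of the form in Theorem~3 and returns a valid rational upper bound on $\kappa_{12}$.
For $n\notin H$ its answer is at least $\kappa_+(\lambda)$. The same must happen for
infinitely many $n\in H$, since otherwise $H$ would be decidable. On these inputs the
algorithm does no better than Lebedev's upper bound, although the data confine
$\kappa_{12}$ to within $\varepsilon$ of his lower bound.

We now turn to a complete matrix $(\kappa_{ij})$, with no tail dependence coefficients
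given. The difficulty is that all its entries must be written down without knowing the
run of the machine. The next lemma allows us to adjust them independently. Put $\gamma=1$
for $\tau$ and $\gamma=1/2$ for $\rho$.

\begin{lemma}
Let\/ $\xi$ be a finitely supported measure with mass and first moment less than\/ $1$,
and let\/ $a,b\in(0,1]$. For large\/ $r$, the derivative of\/
$\kappa(T_{a,b}(\xi+t\delta_r))$ at\/ $t=0$ coincides with a rational function of\/ $r$
that has exactly one finite pole, at\/ $r=\gamma aM(\xi)-a/b$.
\end{lemma}

\begin{proof}
First let $a=b=1$, and write $M=M(\xi)$. To the right of the support of $\xi$ we have
$L_\xi(w)=1+w-M$. By \eqref{form}, the derivative of $\tau$ is a constant plus
$r/(r+1-M)$. The derivative of $\rho$ is
$$
24\int_0^\infty\frac{\min\{w,r\}\,dw}{(1+w+L_\xi(w))^3},
$$
and its second derivative in $r$ equals $-3(r+1-M/2)^{-3}$. This proves the claim for
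$a=b=1$. The general case follows from
$T_{a,b}(\xi+t\delta_r)=T_{a,b}\xi+at\delta_{br/a}$ and $M(T_{a,b}\xi)=bM$.
\end{proof}

\begin{theorem}
There exists\/ $d_0$ such that, for each fixed\/ $d\ge d_0$, no algorithm decides whether
a given rational matrix belongs to\/ $\mathcal K_d$.
\end{theorem}

\begin{proof}
Add $\delta_1\le S$ to $\Sigma_n$ and pass to the separated form. The resulting system
$\Sigma_n^*$ is solvable exactly when $n\notin H$. Its multipliers and the atoms of its
sources lie in the group $\Gamma$ generated by 2 and 3. With slacks $s_j\ge0$, it reads
\begin{equation}\label{sys}
s_j+\sigma_j+\sum_{k\in I_j}D_{m_{jk}}u_k=R_j:=\sigma_j'+\sum_{k\in I_j'}D_{m_{jk}}u_k,
\end{equation}
where every $I_j'$ is nonempty. We keep the index sets and the multipliers, but allow
other admissible sources $\sigma_j,\sigma_j'$. We regard $R_j$ and $s_j$ as functions of
the $u_k$ and the sources.

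\smallskip
\emph{Step 1: the matrix of a solution.} Suppose that the measures $u_k,s_j,R_j$ are
admissible. Represent each $u_k$ and each $s_j$ by a pair of densities, $(x_k,y_k)$ or
$(\bar x_j,\bar y_j)$, on a block of its own. For each atom $c\delta_r$ of each source
take a density $e$ on a block of its own. All these densities are variables. The other
variables are obtained by padding the functions
$$
g_j=\alpha\Bigl(\bar x_j+\sum ce+\sum_{k\in I_j}x_k\Bigr),\qquad
h_j=\alpha\Bigl(\bar y_j+\sum cre+\sum_{k\in I_j}m_{jk}y_k\Bigr),
$$
where the middle sums run over the atoms of $\sigma_j$, the analogous functions
$g_j',h_j'$ for the right side of \eqref{sys}, and the means $g_j'',h_j''$. Here
$\alpha>0$ is a small rational number independent of the sources.

There are two kinds of entries in the matrix of coefficients. If two variables are
proportional on each block that they share, their coefficient is a rational number
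computable from the sources. Any other pair has a measure $T_{a,b}\xi$, where $\xi$ is
one of $u_k,s_j,R_j$. Indeed, for two padded functions of the same equation we get
$\xi=R_j$, and in the remaining cases the two variables share just one block, by the
separated form. The pairs $(a,b)$ belong to a finite set $B$ of rational points of
$(0,1]^2$, independent of the sources. So the entries of the second kind are coordinates
of the vector
$$
\Phi=\bigl(\kappa(T_{a,b}\xi)\bigr)_{\xi,\,(a,b)\in B}\in\mathbb R^N,
$$
where $\xi$ runs over the list of all $u_k,s_j,R_j$. Denote the matrix by
$K(\sigma,\Phi)$, where $\sigma$ is the family of sources. The same rule defines
$K(\sigma,\Phi)$ for an arbitrary $\Phi\in\mathbb R^N$.

Conversely, suppose that $K(\sigma,\Phi)$ belongs to an extreme value copula for some
$\Phi$. The zero entries make the blocks disjoint. Lemma~2(b) recovers all the padded
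functions as the stated linear combinations. The pairs $(g_j,h_j)$, $(g_j',h_j')$,
$(g_j'',h_j'')$ have equal coefficients, so Lemma~1 gives \eqref{sys}. Thus \eqref{sys}
is solvable with the sources $\sigma$.

\smallskip
\emph{Step 2: adjusting $\Phi$.} In this step all atoms lie in the coset $5\Gamma$. For
small positive rational parameters $v_k,c_j,c_j'$ with $c_j<c_j'$, put
$$
u_k=v_k\delta_5,\qquad\sigma_j=c_j\delta_5,\qquad
\sigma_j'=c_j'\delta_5+\sum_{k\in I_j}D_{m_{jk}}(v_k\delta_5).
$$
Then $s_j\ge0$, and we may assume that all masses and first moments are less than $1/2$.
The moments $M(u_k),M(R_j),M(s_j)$ are linearly independent linear functions of the
parameters.

Keep the sources fixed and add $t\delta_r$ to one $u_k$. Each $\xi$ in the list is either
unchanged or changes by $\pm t\delta_{mr}$, where $m=m(\xi,k)$. Each $\xi$ changes for at
least one $k$, because $I_j'\ne\varnothing$. As a rational function of the masses, $\Phi$
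remains defined and smooth when some masses are slightly negative. By Lemma~4, for large
$r$ the derivative at $t=0$ of a changing coordinate $(\xi,a,b)$ is a rational function of
$r$ with the single finite pole
\begin{equation}\label{pole}
\frac{\gamma aM(\xi)-a/b}{m(\xi,k)}.
\end{equation}
For fixed $k$, distinct triples $(\xi,a,b)$ give distinct affine functions \eqref{pole}
of the parameters. Fix the parameters so that, for each $k$, these poles are distinct.

Take a nontrivial linear combination of the coordinates of $\Phi$. For some $k$ its
derivative has a pole, and so it is nonzero at all large $r\in5\Gamma$. Hence the
derivatives of $\Phi$, over all $k$ and all large $r\in5\Gamma$, span $\mathbb R^N$.
Choose $(k_i,r_i)$, $1\le i\le N$, for which they form a basis.

Now add $t_i\delta_{r_i}$ to $u_{k_i}$ for each $i$, where $t\in[0,\eta]^N$. Whenever
$k_i\in I_j$, also add $\eta D_{m_{jk_i}}\delta_{r_i}$ to $\sigma_j'$. The slacks then
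remain nonnegative. Fix a rational $\eta>0$ so small that all masses and first moments
stay below $1/2$ and that the derivative $J$ of $t\mapsto\Phi(t)$ at the centre $t^*$ of
the cube is invertible. Denote the resulting sources by $\sigma^0$. The vector
$\Phi^*=\Phi(t^*)$ is rational.

Every continuous map $\Psi$ on the cube that is uniformly close enough to $\Phi$ takes
the value $\Phi^*$. Indeed, $t\mapsto t-J^{-1}(\Psi(t)-\Phi^*)$ then maps a small closed
ball around $t^*$ into itself, and Brouwer's theorem applies.

\smallskip
\emph{Step 3: the reduction.} Let $\sigma^{(n)}$ be the sources of $\Sigma_n^*$. For a
small fixed rational $\varepsilon>0$ put
$$
K_n=K(\sigma^0+\varepsilon\sigma^{(n)},\Phi^*).
$$
These matrices are rational and computable from $n$, and they have a common size $d_0$.

If $K_n\in\mathcal K_{d_0}$, then Step~1 gives a solution of \eqref{sys} with these
sources. Its restriction to $\Gamma$, divided by $\varepsilon$, solves $\Sigma_n^*$. So
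$n\notin H$.

Conversely, let $n\notin H$. Add $\varepsilon$ times the solution of $\Sigma_n^*$ given
by Lemma~3(b) to the solution of Step~2 with parameter $t$. This solves \eqref{sys} with
the sources $\sigma^0+\varepsilon\sigma^{(n)}$. Every $\xi$ changes by a measure with
mass and first moment $O(\varepsilon)$, uniformly in $n$. So, for $\varepsilon$ small
independently of $n$, all the measures are admissible and the new vector of coefficients
$\Psi_n(t)$ is as close to $\Phi(t)$ as Step~2 requires. Thus $\Psi_n(t)=\Phi^*$ for some
$t$, and $K_n\in\mathcal K_{d_0}$.

An algorithm for $\mathcal K_{d_0}$ would therefore decide $H$. For $d>d_0$ we append
independent components.
\end{proof}

For Kendall's coefficient the undecidability comes entirely from the extreme value
assumption, since without it the matrices form a polytope \cite{MNS}. By \cite{DRS},
Theorems~2 and~4 also apply to the matrices of pairwise extremal concurrence
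probabilities of max-stable vectors. Blomqvist's coefficient of an extreme value pair
equals $2^\lambda-1$, so prescribing $\Lambda$ in Theorems~1 and~3 amounts to prescribing
all the Blomqvist coefficients.

Theorems~3 and~4 concern exact data, and their dimensions depend on the chosen machine
and are large. We do not claim that the numbers 14 and 28 are the least possible.

\end{document}
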